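\documentclass[11pt]{elsarticle}

\usepackage{amsmath,amssymb,latexsym}
\usepackage{a4wide}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\I{\mathbf{1}}
\def\E{\mathrm{E}}
\def\Pb{\mathrm{P}}
\def\bp{\noindent{\it Proof.}\ }
\def\ep{\hfill $\Box$\medskip}

\begin{document}

\begin{frontmatter}

\title{On the stability of flow-aware CSMA under arbitrary service disciplines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under flow-aware CSMA, a link attempts to transmit at a rate proportional to its number of flows and serves these flows evenly. We determine how far the two rules can be relaxed together, for single-hop Poisson traffic under time-scale separation. Let the logarithm of the attempt rate be an increasing, unbounded and regularly varying function of the number of flows, with index $\beta$. For constant flow sizes, we prove that the load up to which every network is stable under every work-conserving service discipline is exactly $1/(1+\beta)$. The worst case is reached by the least attained service discipline. The result also applies to maximal weight scheduling based on the numbers of flows, for which this load is $1/2$. When $\beta>0$, two flow sizes and a suitable discipline make a network of $K$ links unstable at a load of order $1/K$. When $\beta=0$, as for flow-aware CSMA itself, the network is stable at any load less than 1, for all work-conserving disciplines and all flow size distributions with finite mean.
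\end{abstract}

\end{frontmatter}

\section{Introduction}

In the flow-aware CSMA (Carrier Sense Multiple Access) algorithm of Bonald and Feuillet \cite{BF10}, every flow contends for the channel on its own. This has two effects: the attempt rate of a link is proportional to its number of flows, and these flows get equal shares of its throughput. For exponential flow sizes and under time-scale separation, the network is then stable at any load less than 1. The conclusion of \cite{BF10} suggests implementing the two functions separately, with some increasing function of the number of flows as the attempt rate and a fair scheduler inside each link. It also raises the question of other flow size distributions.

Once the two functions are separated, a link is free to serve its flows in any order. One may expect this order to be irrelevant to stability, since it does not change the rate at which an active link works. But it changes the number of flows, on which channel access is based. Consider flows of equal size under the LAS (Least Attained Service) discipline. No flow completes until all do, so that the number of flows follows a sawtooth, whose peak is twice its average. If links are weighted by their numbers of flows, a schedule of $n$ links near their peak is thus preferred to a schedule of almost $2n$ links with evenly spread phases. We show that a network can be locked in this situation forever.

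Our main result gives the exact price of this phenomenon. Say that the access algorithm has {\it index} $\beta$ if the logarithm of the attempt rate grows to infinity like $x^\beta$, up to a slowly varying factor, where $x$ is the number of flows. Flow-aware CSMA has index 0, as do all polynomial attempt rates. Exponential attempt rates, which emulate maximal weight scheduling, have index 1. For single-hop Poisson traffic and under time-scale separation, the load up to which all networks are stable under all work-conserving disciplines is the following:
\begin{center}
\begin{tabular}{l|c|c}
 & $\beta=0$ & $\beta>0$\\ \hline
constant flow sizes & $1$ & $1/(1+\beta)$\\
arbitrary flow sizes with finite mean & $1$ & of order $1/K$ for $K$ links
\end{tabular}
\end{center}
The optimality theorem of \cite{BF10} therefore extends to all disciplines if and only if the index is zero.

Section \ref{sec:related} discusses earlier results and Section \ref{sec:model} describes the model. We construct the unstable networks for LAS in Section \ref{sec:las} and prove the matching stability condition in Section \ref{sec:stab}. Section \ref{sec:two} deals with variable flow sizes and Section \ref{sec:conc} lists some open questions.

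\section{Related work}
\label{sec:related}

The optimality of maximal weight scheduling is due to Tassiulas and Ephremides \cite{TE92}. It holds for a wide class of weight functions, including all positive powers and the logarithm \cite{ESP05}, and carries over to CSMA under time-scale separation \cite{NTS12,BF10,BF12}. In these models, the queue length is proportional to the expected backlog, and the choice of the weight function within this class has no impact on the stability region.

The closest work to ours is that of Ghaderi, Ji and Srikant \cite{GJS12}. They prove that logarithmic weights, computed from the MAC-layer queues, give flow-level stability for any congestion control with bounded windows and any non-idling packet discipline, when flow sizes are bounded or mixtures of geometric variables. Unlike ours, their results cover multi-hop routes. Their key observation is that the logarithm absorbs the bounded ratio between the observed queue and the expected backlog, and we use this idea in the case $\beta=0$. That ratio is no longer bounded when flow sizes are arbitrary and known to the discipline, which calls for a further argument. Our examples show that, among regularly varying weights, slow variation is also necessary.

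Maximal weight scheduling is known to fail when each flow has its own weight and a time-varying channel \cite{VBS09}, and in multi-hop networks without back-pressure \cite{BDW21}. Aggressive versions of CSMA may fail in the absence of time-scale separation \cite{GBW14}. None of these features is present here. Like that of \cite{BDW21}, our examples exhibit cycles of geometrically growing length, a pattern familiar from the work of Rybko and Stolyar \cite{RS92}.

In wired networks, Verloop, Borst and N\'u\~nez-Queija \cite{VBN05} have shown that size-based disciplines like LAS may cause instability at arbitrarily low load. There the discipline arbitrates {\it between} routes. Aalto and Ayesta \cite{AA09} have shown that performance can be improved by favouring short flows only {\it within} each route. In our model too, the discipline acts only within a link. We are not aware of an earlier example where this destabilizes single-hop maximal weight scheduling, nor of an earlier determination of the critical load.

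\section{Model}
\label{sec:model}

\paragraph{Wireless network}
As in \cite{BF10}, the $K$ links are the vertices of a conflict graph, and a {\it feasible schedule} is a set $S$ of links no two of which conflict. Each flow uses one link. We measure the size of a flow by its transmission time, so that all physical rates are equal to 1.

\paragraph{Capacity region}
The links receive independent Poisson processes of flows, of rates $\lambda_k>0$. Flow sizes at link $k$ are i.i.d.\ and positive, with finite mean $\sigma_k$, and we let $\rho_k=\lambda_k\sigma_k$. The capacity region $\mathcal C$ is the convex hull of the indicator vectors of the feasible schedules. The {\it load} is the least number $\ell$ such that $\rho\in\ell\,\mathcal C$.

\paragraph{Access algorithm}
Let $x_k$ be the number of flows at link $k$ and $|x|=\sum_k x_k$. Link $k$ makes $f_k(x_k)$ attempts per mean packet transmission time, where $f_k(0)=0$ and $f_k(j)>0$ for $j\ge1$. We assume time-scale separation throughout: in state $x$, the probability of the feasible schedule $S$ and the throughput of link $k$ are
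$$
p_S(x)=\frac{\prod_{k\in S}f_k(x_k)}{\sum_{S'}\prod_{k\in S'}f_k(x_k)},
\qquad
\phi_k(x)=\sum_{S\ni k}p_S(x).
$$
The algorithm has {\it index} $\beta\in[0,\infty)$ if there is a non-decreasing, unbounded function $g$ such that
$$
\lim_{j\to\infty}\frac{\log f_k(j)}{g(j)}=1\quad\mbox{for all }k,
\qquad
\lim_{u\to\infty}\frac{g(su)}{g(u)}=s^\beta\quad\mbox{for all }s>0.
$$
Flow-aware CSMA corresponds to $f_k(j)=\alpha_kj$ and has index 0.

We may assume that $g\ge1$ on $[0,\infty)$. By dominated convergence, $g(u)$ is equivalent to $(1+\beta)\int_0^1g(su)\,ds$ when $u\to\infty$. Replacing $g$ by this function, we may also assume that $g$ is continuous on $(0,\infty)$ and that
\begin{equation}\label{eq:incr}
(j+1)g(j+1)-jg(j)\sim(1+\beta)g(j).
\end{equation}
Since $g(j+1)\sim g(j)$, this means that $j(g(j+1)-g(j))=(\beta+o(1))g(j)$. If $\beta>0$, then $g(u)/\log u\to\infty$ and, by monotonicity, the convergence of $g(su)/g(u)$ is uniform for $s$ in any bounded subset of $[0,\infty)$.

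\paragraph{Flow-level dynamics}
Let $X_k(t)$ be the number of flows at link $k$ at time $t$, let $W_k(t)$ be the sum of their residual sizes, and let $W=\sum_kW_k$. These processes are right-continuous. A {\it discipline} splits the whole throughput $\phi_k(X(t))$ between the flows of link $k$. It may depend on the past and on the sizes of the flows present, but not on future arrivals. A flow leaves when its residual size reaches zero.

We refer to a {\it batch discipline} as one under which flows leave a link only when its workload reaches zero. LAS, which serves evenly those flows that have received the least service, is a batch discipline for constant flow sizes \cite{NW08}: a flow can complete only if all others have received as much service. LRPT (Longest Remaining Processing Time) is a batch discipline for any flow sizes.

\paragraph{Stability condition}
Let $\tau$ be the first time at which the network is empty. We call the network {\it stable} if there is a constant $C$ such that, for any initial set of flows,
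$$
\E[\tau]\le C(1+|X(0)|+W(0)).
$$
In particular, busy periods then have finite mean. We call the network {\it transient} if, starting empty, $\liminf_{t\to\infty}|X(t)|/t>0$ with positive probability.

\paragraph{Equivalent scheduling}
Define the weight of a feasible schedule and the maximal weight by
$$
w_S(x)=\sum_{k\in S}g(x_k),\qquad w(x)=\max_Sw_S(x).
$$
We have $g(|x|/K)\le w(x)\le Kg(|x|)$, so that $w(x)$ and $g(|x|)$ are of the same order. The following estimate is standard, cf.~\cite{NTS12} and \cite[Lemma 1]{BF10}.

\begin{lemma}\label{lem:mw}
Let $\eta>0$. If $|x|$ is large enough, the schedules $S$ such that $w_S(x)\le w(x)-\eta g(|x|)$ have total probability at most $e^{-\eta g(|x|)/2}$.
\end{lemma}
\bp
We have $\log f_k(j)-g(j)=o(g(|x|))$, uniformly in $1\le j\le|x|$. Let $S^*$ be a schedule of maximal weight, deprived of its empty links. For any $S$ as in the statement, we get $p_S(x)/p_{S^*}(x)\le\exp(-(\eta-o(1))g(|x|))$. There are at most $2^K$ schedules.
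\ep

Lemma \ref{lem:mw} and the definition of the load give, when $|x|\to\infty$,
\begin{equation}\label{eq:mw}
\sum_k\phi_k(x)g(x_k)=(1-o(1))w(x),\qquad \sum_k\rho_kg(x_k)\le\ell\,w(x).
\end{equation}
For exponential flow sizes and even sharing, $X(t)$ is a Markov process and (\ref{eq:mw}) shows that the drift of $\sum_k\sigma_k(g(1)+\dots+g(x_k))$ is at most $-(1-\ell-o(1))w(x)$. In that setting, the process is thus positive recurrent at any load less than 1, whatever the index.

Apart from Lemma \ref{lem:mw}, we shall only use the facts that empty links are never scheduled and that the total throughput is positive in each non-empty state. {\it All results for index $\beta>0$ therefore also hold for the maximal weight policy}, which in state $x$ activates a feasible set of non-empty links maximizing $\sum_{k\in S}x_k^\beta$.

\section{Batch disciplines}
\label{sec:las}

\paragraph{Network}
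Given integers $2\le n\le c$, let $G(n,c)$ be the following conflict graph. There are $K=3nc$ links, placed on a circle and numbered modulo $K$. Two distinct links conflict, unless their distance on the circle is less than $n$ or they are congruent modulo $3n$. We refer to $n$ consecutive links as a {\it window} and to a residue class modulo $3n$ as a {\it column}. There are $3n$ columns of $c$ links each.

\begin{lemma}\label{lem:graph}
The feasible schedules of $G(n,c)$ are the subsets of the windows and of the columns. The load is at most $3n\max_k\rho_k$, with equality if all traffic intensities are equal.
\end{lemma}
\bp
Windows and columns are feasible. Let $S$ be a feasible schedule containing two links $k,l$ of different columns. These are at distance less than $n$. Any other link of $S$ is outside the column of $k$ or that of $l$, and thus at distance less than $n$ from $k$ or $l$. Hence $S$ lies in an arc of at most $3n-2$ links. Its links then belong to distinct columns, so that any two of them are at distance less than $n$. Since $K\ge6n$, this distance is measured along the arc, and $S$ lies in a window.

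The bound on the load follows by scheduling the columns in turn. Since no schedule has more than $c$ links, the load is also at least $\sum_k\rho_k/c$.
\ep

\paragraph{Suboptimality}
Assume that only windows are scheduled and that links empty one after the other around the circle. Under a batch discipline, the number of flows at a link is proportional to the time elapsed since it was last empty. If the cycle length grows slowly, these numbers are almost evenly spread between 0 and some peak value. Taking the weight of the peak as unit, the window of the $n$ oldest links has weight close to $n$, while each column has weight close to
$$
c\int_0^1s^\beta ds=\frac{c}{1+\beta}.
$$
So the window is indeed preferred when $n/c>1/(1+\beta)$, although windows can only carry a load of $n/c$. The next theorem, proved in the Appendix, shows that this regime can be reached from the empty state and survives random fluctuations.

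\begin{theorem}\label{th:las}
Let $\beta>0$ and $1/(1+\beta)<\ell<1$. There exist $n$ and $c$ with the following property. For any algorithm of index $\beta$, any flow size distribution with finite variance and any batch discipline, the network $G(n,c)$ with the same traffic on all links is transient at load $\ell$.

For $\beta=1$ and $3/4<\ell<18/23$, one can take $n=3$ and $c=4$, that is $K=36$ links.
\end{theorem}

This applies to LAS with constant flow sizes, and to LRPT with the exponential flow sizes of \cite{BF10}.

\section{Arbitrary disciplines}
\label{sec:stab}

We now show that, for constant flow sizes, no discipline and no network can do worse. This is the case $M=1$ of the next theorem. The same proof gives the optimality of all algorithms of index 0.

\begin{theorem}\label{th:stab}
For any conflict graph and any discipline, an algorithm of index $\beta$ makes the network stable in each of the following cases:
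\begin{enumerate}
\item[(i)] $\beta=0$ and $\ell<1$;
\item[(ii)] $\beta>0$, the flow sizes at each link $k$ are at most $M\sigma_k$, and $\ell<1/(1+\beta M)$.
\end{enumerate}
\end{theorem}
\bp
We build a Lyapunov function in which the workload of each link is multiplied by its weight. Departures can only decrease such a function, so that their timing does not matter.

Set $M=1$ in case (i). Choose $\kappa>0$ and $\epsilon>0$ such that
$$
\theta\ell=1-3\epsilon,\qquad\mbox{where }\theta=1+\kappa+\beta(M+\kappa).
$$
We call a flow of link $k$ {\it small} if its size is at most $L_k$ and {\it large} otherwise; the size of an initial flow is its residual size at time 0. Let $\delta$ be the total traffic intensity of large flows. In case (i), we take the $L_k$ so large that $\delta\le\epsilon/(4K)$. In case (ii), we take $L_k=M\sigma_k$, so that $\delta=0$.

Let $y_k$ be the sum of $\kappa\sigma_kx_k$ and of the residual sizes of the small flows of link $k$. Thus
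\begin{equation}\label{eq:y}
\kappa\sigma_kx_k\le y_k\le(L_k+\kappa\sigma_k)x_k.
\end{equation}
Define
$$
V=\sum_ky_kg(x_k).
$$
Denote by $\chi$ the total throughput currently given to large flows. By (\ref{eq:mw}), and since $g(x_k)\le w(x)$, service decreases $V$ at rate at least $(1-o(1)-\chi)w(x)$. Departures decrease $V$. By (\ref{eq:incr}) and (\ref{eq:y}), arrivals at link $k$ increase $V$ at mean rate at most
$$
(1+\kappa)\rho_kg(x_k+1)+\lambda_ky_k(g(x_k+1)-g(x_k))\le\theta\rho_kg(x_k)+o(g(|x|)).
$$
Using (\ref{eq:mw}) again, the drift of $V$ due to service and arrivals is at most
\begin{equation}\label{eq:driftV}
(\chi-2\epsilon)w(x)
\end{equation}
when $|x|$ is large enough.

The discipline might serve large flows precisely when $w(x)$ is high. We remove this factor by a concave change of scale. Let $h$ be the inverse of the function $u\mapsto ug(u)$ and define
$$
F=\Psi(V),\qquad\Psi(v)=\int_0^v\frac{du}{g(h(u))}.
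$$
By (\ref{eq:y}), there are constants $0<a\le1\le b$ such that $a|x|\le h(V)\le b|x|$. By (\ref{eq:incr}), the sequence $\Psi(jg(j))$ has bounded increments, so that $F\le C_0|x|$ for some constant $C_0$. Moreover,
$$
\frac{g(|x|/K)}{g(b|x|)}\le\Psi'(V)w(x)\le\frac{Kg(|x|)}{g(a|x|)}.
$$
For large $|x|$, the middle term thus lies between $r_0=(Kb)^{-\beta}/2$ and $r_1=2Ka^{-\beta}$. In both cases (i) and (ii), we have $r_1\delta\le\epsilon r_0$.

Since $\Psi$ is increasing and concave, the drift of $F$ is at most $\Psi'(V)$ times (\ref{eq:driftV}) for large $|x|$. On any bounded set of states $x$, it is bounded from above. Hence there are an integer $R$ and a constant $C_1$ such that, before time $\tau$, the drift of $F$ is at most
$$
r_1\chi-2\epsilon r_0+C_1\I(|x|\le R).
$$
For $T>0$, let
$$
A_T=\E[\tau\wedge T],\qquad B_T=\E\int_0^{\tau\wedge T}\I(|X(t)|\le R)\,dt.
$$
By Wald's identity, the mean service received by large flows up to time $\tau\wedge T$ is at most $W(0)+\delta A_T$. We integrate the drift up to that time, using the compensation formula for the Poisson arrivals. Since $F\ge0$, we obtain
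\begin{equation}\label{eq:AT}
\epsilon r_0A_T\le C_0|X(0)|+r_1W(0)+C_1B_T.
\end{equation}
A bounded number of flows may carry an arbitrary workload, so that $B_T$ remains to be controlled.

\begin{lemma}\label{lem:few}
For any integer $R\ge1$ and any $\eta>0$, there is a constant $C_2$ such that, for all disciplines, all initial states and all $T$,
$$
B_T\le\eta A_T+C_2(1+W(0)).
$$
This holds at any load and for any flow size distributions with finite mean.
\end{lemma}
\bp
Let $\Lambda=\sum_k\lambda_k$, let $\phi_{\min}>0$ be the least total throughput over the states $0<|x|\le R$, and let $\delta(s)$ be the total traffic intensity of the flows of size greater than $s$. Since $\delta(s)\to0$ when $s\to\infty$, we can choose $0=s_0<s_1<\dots<s_{R+1}$ successively so that, for $j=0,\dots,R$,
$$
v_je^{\Lambda v_j}\delta(s_{j+1})\le\frac{\eta}{R+1},\qquad\mbox{where }v_j=\frac{Rs_j+1}{\phi_{\min}}.
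$$
Let $\mathcal E_j(t)$ be the event that $t<\tau$, $|X(t)|\le R$, and no flow present at time $t$ has its size in $(s_j,s_{j+1}]$. As $R$ flows cannot occupy $R+1$ intervals,
$$
B_T\le\sum_{j=0}^R\int_0^T\Pb(\mathcal E_j(t))\,dt.
$$
Let $Z_j(t)$ be the sum of $\I(\tau\le t)$ and of the service received up to time $\tau\wedge t$ by the flows of size greater than $s_{j+1}$. This process is non-decreasing. Given $\mathcal E_j(t)$, no flow arrives in $(t,t+v_j]$ with probability $e^{-\Lambda v_j}$. In that case, either the network empties during this interval or it provides at least $Rs_j+1$ units of service, of which at most $Rs_j$ go to flows of size at most $s_j$. Either way, $Z_j$ increases by at least 1. Therefore
\begin{align*}
e^{-\Lambda v_j}\int_0^T\Pb(\mathcal E_j(t))\,dt
&\le\int_0^T\E[Z_j(t+v_j)-Z_j(t)]\,dt\\
&\le v_j\E[Z_j(T+v_j)]\\
&\le v_j\big(1+W(0)+\delta(s_{j+1})(A_T+v_j)\big).
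\end{align*}
It remains to multiply by $e^{\Lambda v_j}$ and to sum over $j$.
\ep

We apply Lemma \ref{lem:few} with $\eta=\epsilon r_0/(2C_1)$. Then (\ref{eq:AT}) gives $A_T\le C(1+|X(0)|+W(0))$, where $C$ depends neither on $T$ nor on the discipline. The theorem follows by letting $T\to\infty$.
\ep

\section{Variable flow sizes}
\label{sec:two}

For $\beta>0$, the guarantee of Theorem \ref{th:stab} vanishes when $M$ grows. We show that no guarantee independent of the network and of the flow sizes exists. The reason is that a link can raise its weight at almost no cost in workload by delaying very short flows.

\paragraph{Network and discipline}
Consider the network $G(2,c)$, which has $K=6c$ links. Let
$$
z=2^{1/K},\qquad\nu=5(2c)^{1/\beta},\qquad\mu=\frac{2\nu}{1-1/z}.
$$
Each link receives {\it long} flows of size 1, at some rate in $[12/K,24/K]$, and {\it short} flows of size $1/(2\mu K^2)$, at some rate in $[\mu,2\mu]$. These rates may differ from one link to another. Short flows have total traffic intensity at most $1/K$ and, by Lemma \ref{lem:graph}, the load is at most $150/K$.

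The {\it age} of a link is the time elapsed since it was last empty. Link $k$ is {\it holding} if its age lies in $[z^{j-2},z^{j+1})$ for some $j\ge0$ congruent to $k$ modulo $K$. A link gives preemptive priority to long flows when it is holding, and to short flows otherwise. Flows of the same type are served in their order of arrival. This discipline uses local information only.

\begin{theorem}\label{th:two}
For any algorithm of index $\beta>0$ and any $c\ge2$, the above network, whose load is at most $150/K$, is transient. Conversely, any network of $K$ links is stable at load less than $1/K$, for any index, any discipline and any flow size distributions with finite mean.
\end{theorem}
\bp
Let $T$ be a large integer. Consider the event that each link receives exactly $2T$ long flows in $[0,1)$ and that, for each link and all $t\ge1$, the numbers of long flows arriving in $[1,t]$ and of short flows arriving in $[0,t]$ are within $\max(t,T)^{2/3}$ of their means. By independence and the law of the iterated logarithm, this event has positive probability for large $T$. We work on it. Let $\zeta\ge2T$ be the first time after 1 at which some link has no long flow. At any time $t\in[1,\zeta)$, all ages lie in $[t-1,t]$.

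Let $t\in[T,\zeta)$ and let $i$ be such that $z^i\le t<z^{i+1}$. All holding links belong to the set
$$
H(t)=\{i-1,i,i+1,i+2\}.
$$
Links $i$ and $i+1$ have been holding, and thus have served no short flow, since time $z^{i-1}+1$. Each of them has at least
$$
\mu(t-z^{i-1}-1)-2t^{2/3}\ge\nu t
$$
flows. Every link has at most $2T+2t+t^{2/3}\le5t$ long flows, and $|X(t)|$ is of order $t$.

Call a feasible schedule {\it bad} if it has some link outside $H(t)$ and none of its links outside $H(t)$ has a short flow. By Lemma \ref{lem:graph}, a bad schedule $S$ contains at most one link of $H(t)$. Denote this link by $l$, with $l=i$ if there is none. Link $l$ forms a window with link $i$ or link $i+1$, so that
$$
w_S(X(t))\le g(X_l(t))+c\,g(5t),\qquad w(X(t))\ge g(X_l(t))+g(\nu t).
$$
Since $g(\nu t)\sim2c\,g(5t)$, Lemma \ref{lem:mw} shows that bad schedules have total probability at most $t^{-2}$, provided $T$ is large enough.

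Now fix a link $k$. If $k\notin H(t)$, any schedule containing $k$ is bad or contains a link that gives all its throughput to short flows. So $\phi_k(X(t))$ is at most $t^{-2}$ plus the total throughput of short flows. The service received by link $k$ during $[T,t]$ while outside $H$ is thus at most $1+t/K+o(t)\le2t/K$. Moreover, link $k$ belongs to $H$ only during the intervals $[z^{j-2},z^{j+2})$ with $j$ congruent to $k$. Their total length in $[0,t]$ is at most $2(z^4-1)t\le8t/K$. Finally, link $k$ receives at most $T$ units of service before time $T$. The residual size of its long flows at time $t$ is therefore at least
$$
2T+\frac{12}{K}(t-1)-t^{2/3}-T-\frac{10}{K}t\ge\frac tK.
$$
It follows that $\zeta=\infty$ and that $X_k(t)\ge t/K$ for all $k$ and all $t\ge T$.

For the converse, note that $\sum_k\rho_k=1-2\epsilon$ for some $\epsilon>0$. By Lemma \ref{lem:mw}, there is $R$ such that the total throughput is at least $1-\epsilon$ when $|x|>R$. With the notation of Section \ref{sec:stab}, the inequality $\E[W(\tau\wedge T)]\ge0$ gives $\epsilon A_T\le W(0)+B_T$. Stability follows from Lemma \ref{lem:few}.
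\ep

\section{Conclusion}
\label{sec:conc}

With exponential flow sizes and even sharing, algorithms of all indices have the same stability region. They differ as soon as links may choose their order of service. A positive index $\beta$ costs a factor $1+\beta$ in the worst case for constant flow sizes, and a factor of order $K$ for general flow sizes. Algorithms of index 0, like flow-aware CSMA, lose nothing.

Several questions remain open. The proof of Theorem \ref{th:las}, unlike that of Theorem \ref{th:two}, needs equal traffic intensities, and we do not know whether the constant $1/(1+\beta)$ is approached on open sets of traffic vectors. The discipline of Theorem \ref{th:two} is designed for the purpose, and the critical load of LAS itself for other flow size distributions is unknown. Our conflict graphs are dense, and geometric networks may behave better. Finally, we have not addressed stability without time-scale separation.

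\appendix

\section*{Appendix}

\section*{Proof of Theorem \ref{th:las}}

All links have the same traffic, and we write $\lambda$ and $\rho=\ell/(3n)$ for the arrival rate and the traffic intensity of each. Let $m=3c$, so that $K=nm$.

\paragraph{Choice of the network}
If $n<\ell c$, then $1/m<\rho<1$ and there is a unique $q\in(0,1)$ such that
$$
\rho\,(1+q+\dots+q^{m-1})=1.
$$
By convexity, $q^j\le1-(1-q^m)j/m$ for $0\le j\le m$. Summing over $j<m$ gives
\begin{equation}\label{eq:q}
1-q^m\le\frac{2m}{m-1}\left(1-\frac{n}{\ell c}\right).
\end{equation}
We fix integers $n,c$ such that $2\le n<\ell c$ and
\begin{equation}\label{eq:cond}
n\,q^{m\beta}\left(1-\frac1m\right)^\beta>\sum_{j=1}^c\left(\frac jc\right)^\beta.
\end{equation}
Such integers exist: if $n=\lceil\ell c\rceil-1$ and $c\to\infty$, then $q^m\to1$ by (\ref{eq:q}), and the two sides of (\ref{eq:cond}), divided by $c$, tend to $\ell$ and $1/(1+\beta)$. For $\beta=1$, $n=3$, $c=4$ and $3/4<\ell<18/23$, inequality (\ref{eq:q}) gives $q^m>10/11$, which is exactly (\ref{eq:cond}). From now on, $z=q^{-1/n}$.

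\begin{lemma}\label{lem:window}
Let $u\in[1/z,1]$ and give each link $l=0,\dots,K-1$ the weight $(u-z^{l-K})^\beta$. The weight of the window $\{0,\dots,n-1\}$ exceeds that of any other feasible schedule by at least a positive constant independent of $u$.
\end{lemma}
\bp
The numbers $a_l=u-z^{l-K}$ are non-negative and strictly decreasing. The window is thus strictly heavier than any other set of at most $n$ links. Since $z^{-K}=q^m$, we have
$$
(K-l-1)\,q^m\log z\le a_l\le(K-l)\log z.
$$
In units of $(K\log z)^\beta$, the weight of the window is at least the left-hand side of (\ref{eq:cond}), and that of any column is at most its right-hand side. By Lemma \ref{lem:graph}, this covers all feasible schedules. The margin is uniform by continuity in $u$.
\ep

For large $T$, let $t_i=Tz^i$, $i\in\mathbb Z$. Since $1-q=\rho(1-q^m)$, we have
\begin{equation}\label{eq:target}
t_i-t_{i-n}=\rho\,(t_i-t_{i-K}).
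\end{equation}
We shall prove that link $i$ (modulo $K$) empties at about time $t_{i-K}$, waits until about time $t_{i-n}$, and is then served until it empties again at about time $t_i$. The constants implied below do not depend on $T$ or $i$, and the $o(\cdot)$ terms refer to $T\to\infty$, uniformly in $i\ge1$.

\paragraph{Initial phase}
Consider the following two events:
\begin{enumerate}
\item[(a)] for $j=1,\dots,K$, the quantities $X_j(T)$ and $W_j(T)$ are within $T^{2/3}$ of
$$
\lambda(T-t_{j-K})\quad\mbox{and}\quad\rho(T-t_{j-K})-(T-t_{j-n})^+,
$$
respectively;
\item[(b)] for each link and all $t\ge T$, the number and the total size of the flows arriving in $(T,t]$ are within $t^{2/3}$ of their means.
\end{enumerate}
These events are independent. Since flow sizes have finite variance, the probability of (b) tends to 1 by the law of the iterated logarithm.

Event (a) has positive probability for large $T$. Indeed, suppose that the arrivals at each link $j$ up to time $T$ consist of a single burst of $\lceil\lambda(T-t_{j-K})\rceil$ flows, in the unit interval preceding time $\min(t_{j-n},T)$. The burst of link $K$ is void. Suppose that every other burst lasts less than the size of its first flow, and has total size within $T^{2/3}/2$ of $\rho(T-t_{j-K})$. By Chebyshev's inequality, this scenario has positive probability.

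In this scenario, a link $j\ge n$ receives at most one unit of service by time $T$. A link $j<n$ receives at most $T-t_{j-n}+1$ units, while by (\ref{eq:target}),
$$
\rho(T-t_{j-K})-(T-t_{j-n})=(1-\rho)(t_j-T),
$$
which is positive and of order $T$. Hence no link empties after its first arrival, and no flow leaves by time $T$. Before time $T-1$, the non-empty links form a feasible schedule, so that any schedule omitting a non-empty link $j$ has weight at most $w(x)-g(x_j)+Kg(0)$. By Lemma \ref{lem:mw}, each link $j<n$ has throughput at least $1-T^{-2}$ on $[t_{j-n},T-1)$. It thus receives $T-t_{j-n}+O(1)$ units of service, and (a) holds.

The rest of the proof is deterministic. We assume (a) and (b), with $T$ large enough.

\paragraph{Steps}
Let $e_i=t_i$ for $i\le0$. For $i\ge1$, let $e_i$ be the infimum of the times $t\ge e_{i-1}$ at which one of the following conditions holds:
\begin{enumerate}
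\item $W_i(t)=0$;
\item $t\ge(1+T^{-1/4})\,t_i$;
\item the window $\{i,\dots,i+n-1\}$ has probability less than $1-t^{-2}$ in state $X(t)$.
\end{enumerate}
We refer to $[e_{i-1},e_i]$ as step $i$. Note that $e_i\le(1+T^{-1/4})t_i$. Define
$$
d_i=e_i-e_{i-n},\qquad d_i^*=t_i-t_{i-n}=(1-q)t_i,\qquad
\Delta_i=\frac{6}{(1-\rho)(1-q)}\sum_{l=1}^it_l^{-1/3},
$$
with $\Delta_i=0$ for $i\le0$. The sum being geometric, $\Delta_i=O(T^{-1/3})$. We prove by induction that, for all $i\ge1$,
\begin{equation}\label{eq:ind}
W_i(e_i)=0\quad\mbox{and}\quad|d_i-d_i^*|\le\Delta_id_i^*.
\end{equation}
Assume this for all steps before $i$. Since $e_j=d_j+d_{j-n}+d_{j-2n}+\cdots$, we have $|e_j-t_j|\le\Delta_jt_j$ for all $j<i$.

\paragraph{Workloads}
For $t$ in step $i$ and $i\le j<i+K$, we claim that
\begin{equation}\label{eq:W}
W_j(t)=\rho(t-e_{j-K})-(t-e_{j-n})\I(j<i+n)+\xi_j(t),\qquad|\xi_j(t)|\le3t^{2/3}.
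\end{equation}
If $j>K$, link $j$ was empty at time $e_{j-K}$, and (b) gives the work that has arrived since then with an error of at most $2t^{2/3}$. After that time, the link belongs to the windows of steps $j-n+1,\dots,j$. By condition 3, the service it receives differs from the time it spends in the current window by at most $\int_T^\infty s^{-2}ds\le1$. If $j\le K$, the same count applies from time $T$, with the initial value given by (a). This proves (\ref{eq:W}).

Take $j=i$ and $t=e_i$ in (\ref{eq:W}), and compare with (\ref{eq:target}):
$$
(1-\rho)d_i+W_i(e_i)=\rho\sum_{l=1}^{m-1}d_{i-ln}+\xi_i(e_i),
\qquad
(1-\rho)d_i^*=\rho\sum_{l=1}^{m-1}d_{i-ln}^*.
$$
All coefficients are positive, so that the earlier relative errors are not amplified. As $|\xi_i(e_i)|\le6t_i^{2/3}$, we get
\begin{equation}\label{eq:d}
\left|d_i+\frac{W_i(e_i)}{1-\rho}-d_i^*\right|\le\Delta_{i-1}d_i^*+\frac{6t_i^{2/3}}{1-\rho}=\Delta_id_i^*.
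\end{equation}
In particular,
\begin{equation}\label{eq:early}
e_i\le(1+\Delta_i)t_i<(1+T^{-1/4})t_i.
\end{equation}
In view of (\ref{eq:d}), it only remains to show that $W_i(e_i)=0$.

\paragraph{Numbers of flows}
Let $t$ be in step $i$. For $i<j<i+n$, equations (\ref{eq:W}) and (\ref{eq:target}) give
$$
W_j(t)=(1-\rho)(t_j-t)+o(t_i)>0,
$$
because $t_j\ge zt_i$. For $i+n\le j<i+K$, equation (\ref{eq:W}) shows that $W_j(t)=0$ is possible only if $t-e_{j-K}\le3t^{2/3}/\rho$. The corresponding statements hold for all earlier steps.

Assume in addition that $W_i(t)>0$. By condition 1, link $i$ is then non-empty throughout $[e_{i-1},t]$. Thus for each $j=i,\dots,i+K-1$, between times $\max(T,e_{j-K})$ and $t$, link $j$ can have been empty only within $O(t_i^{2/3})$ of time $e_{j-K}$. Under a batch discipline, all flows that have arrived since a link was last empty are still present. By (a) and (b), we obtain
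\begin{equation}\label{eq:X}
X_j(t)=\lambda(t-t_{j-K})+o(t_i),\qquad j=i,\dots,i+K-1.
\end{equation}
The ratio $t/t_i$ is within $o(1)$ of some $u\in[1/z,1]$. Hence $|X(t)|$ is of order $t_i$ and
$$
\frac{g(X_{i+l}(t))}{g(\lambda t_i)}=(u-z^{l-K})^\beta+o(1),\qquad l=0,\dots,K-1.
$$
The conflict graph is invariant by rotation. By Lemmas \ref{lem:window} and \ref{lem:mw}, the window $\{i,\dots,i+n-1\}$ has probability at least $1-t^{-3}$ in state $X(t)$.

\paragraph{End of the proof}
Suppose that $W_i(e_i)>0$. The last estimate then applies at $t=e_i$. The process $X$ is constant on some interval $[e_i,e_i+s)$ with $s>0$. In view of (\ref{eq:early}), none of the three conditions holds on this interval if $s$ is small enough, which contradicts the definition of $e_i$. Thus $W_i(e_i)=0$, and (\ref{eq:ind}) holds for all $i\ge1$.

It follows that $e_i\to\infty$. Any $t\ge T$ belongs to some interval $[e_{i-1},e_i)$, on which $W_i>0$ and (\ref{eq:X}) gives
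$$
|X(t)|\ge X_i(t)\ge\frac\lambda2\,(z^{-1}-z^{-K})\,t.
$$
Since (a) and (b) hold together with positive probability, the network is transient.
\ep

\begin{thebibliography}{99}

\bibitem{AA09}
S.~Aalto, U.~Ayesta, SRPT applied to bandwidth-sharing networks, Annals of Operations Research 170 (2009).

\bibitem{BF10}
T.~Bonald, M.~Feuillet, On the stability of flow-aware CSMA, Performance Evaluation 67 (2010). arXiv:1003.5068.

\bibitem{BF12}
T.~Bonald, M.~Feuillet, Performance of CSMA in multi-channel wireless networks, Queueing Systems 72 (2012). arXiv:1011.5317.

\bibitem{BDW21}
M.~Bramson, B.~D'Auria, N.~Walton, Stability and instability of the MaxWeight policy, Mathematics of Operations Research 46 (2021). arXiv:1909.10825.

\bibitem{ESP05}
A.~Eryilmaz, R.~Srikant, J.~Perkins, Stable scheduling policies for fading wireless channels, IEEE/ACM Transactions on Networking 13 (2005).

\bibitem{GBW14}
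J.~Ghaderi, S.~Borst, P.~Whiting, Queue-based random-access algorithms: fluid limits and stability issues, Stochastic Systems 4 (2014). arXiv:1302.5945.

\bibitem{GJS12}
J.~Ghaderi, T.~Ji, R.~Srikant, Flow-level stability of wireless networks: separation of congestion control and packet scheduling, arXiv:1209.5464 (2012).

\bibitem{NTS12}
J.~Ni, B.~Tan, R.~Srikant, Q-CSMA: queue-length-based CSMA/CA algorithms for achieving maximum throughput and low delay in wireless networks, IEEE/ACM Transactions on Networking 20 (2012).

\bibitem{NW08}
M.~Nuyens, A.~Wierman, The foreground-background queue: a survey, Performance Evaluation 65 (2008).

\bibitem{RS92}
A.~Rybko, A.~Stolyar, Ergodicity of stochastic processes describing the operation of open queueing networks, Problems of Information Transmission 28 (1992).

\bibitem{TE92}
L.~Tassiulas, A.~Ephremides, Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks, IEEE Transactions on Automatic Control 37 (1992).

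\bibitem{VBS09}
P.~van de Ven, S.~Borst, S.~Shneer, Instability of MaxWeight scheduling algorithms, in: Proceedings of IEEE INFOCOM, 2009.

\bibitem{VBN05}
M.~Verloop, S.~Borst, R.~N\'u\~nez-Queija, Stability of size-based scheduling disciplines in resource-sharing networks, Performance Evaluation 62 (2005) 247--262.

\end{thebibliography}

\end{document}
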